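# The volume of finite-horizon flux tubes in balanced inhibitory spiking circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory spiking circuits divide their phase space into flux tubes, whose boundaries are pre-images of spike collisions. Simulations and statistical theory indicate that the distance to a boundary in a random direction vanishes with network size. Here we ask how much phase space a tube contains.

We study $N$ leaky integrate-and-fire neurons with balanced scaling on an Erdős–Rényi graph of large mean degree $K\le N/2$. Initial voltages lie in a fixed box, and a tube is defined by the order of the spikes of connected neurons up to an arbitrary fixed time. We prove that, with high probability, the tube of a uniformly drawn state has volume $J^a$, up to a factor $(\log K)^{O(N)}$. Here $J\propto K^{-1/2}$ is the size of one inhibitory pulse and $a\ge cN$ is the number of neurons that fire.

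In the same setting we determine the entropy of the spike raster at every time resolution $\delta$, up to $O(N\log\log K)$. Each active neuron contributes $\frac12\log(1/\delta)$ down to the collision scale $1/K$, however often it fires. Below that scale the slope doubles. The proofs make no mean-field or Poisson assumption.

**Key words:** *flux tubes, balanced state, phase space partitions, spike-train entropy, random graphs*

---

A circuit that computes with stable trajectories sorts its initial states into classes. The volume of these classes determines how many responses it can give and how much of its initial state a response retains. In spiking circuits the classes are formed by discrete events, and their volume cannot be read off from a linear stability analysis.

Inhibitory integrate-and-fire networks provide a concrete case. Perturbations that preserve spike order decay, even when firing is irregular [1,2]. Monteforte and Wolf [3] found numerically that the resulting basins, called *flux tubes*, have a radius proportional to $(KN)^{-1/2}$. Puelma Touzel and Wolf [4] identified the boundaries as pre-images of collisions between spikes of connected neurons. Under statistical approximations, they derived an exponential law for the distance to the boundary in a random direction. They also suggested that the successive refinement of the partition produces information transiently.

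Related work treats flux tubes in other neuron models [5,6] and proposes a finite-size entropy based on the probability of divergence [7]. Lyapunov spectra have been used to bound spike-train entropy in driven chaotic networks [8]. For feedforward networks with one spike per neuron, there are bounds on the number of regions with a fixed causal structure [9–11]. We know of no determination of the volume of a flux tube in the recurrent balanced network.

The radius does not supply it. A ball of the reported radius has volume $(CJ/N)^N$, and we show that a typical finite-horizon tube is larger by a factor of at least $N^{(1-o(1))N}$. We first give the volume of a tube and of its coordinate sections. We then reconcile this with the small radius and compute the information in the partition. Complete proofs are in the Supplementary Notes.

## Methods

We use the network of Ref. [4], measuring time in membrane time constants and writing $J>0$ for the magnitude of the coupling:
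$$
\dot V_n=-V_n+I-J\sum_s A_{nn_s}\,\delta(t-t_s),\qquad I=\sqrt K I_0,\quad J=J_0/\sqrt K .
$$
Spike $s$ is emitted by neuron $n_s$ at time $t_s$. The threshold is $0$ and the reset is $-1$. The entries $A_{nm}$, $n\ne m$, are independent Bernoulli variables of mean $p=K/N$, and $A_{nn}=0$.

The initial state $v=-V(0)$ lies in $\Omega=(0,L)^N$. We observe the spikes in $[0,T)$. Neuron $n$ emits $k_n$ of them, their total number is $M$, and the *active set* is $F=\{n:k_n\ge1\}$. Throughout, $\ell=\log K$, and $c,C$ denote positive constants depending only on $I_0,J_0,L,T$.

Put $u=e^t$, $U=e^T$ and $z_n(u)=-uV_n(t^-)$. Integration gives
$$
z_n(u)=v_n-I(u-1)+Q_n(u)+J\,(AQ(u))_n,\qquad Q_n(u)=\sum_{s:\,n_s=n,\;u_s<u}u_s. \tag{1}
$$
The threshold condition reads $z_n\ge0$ and $z_{n_s}(u_s)=0$. Evaluating (1) at the last spike of $n$ shows that
$$
k_n\le Q_n(U)\le (I+1)U\le C\sqrt K. \tag{2}
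$$

The vector $(z_n+Iu)_n$ is constant between spikes and undergoes an invertible linear map at each spike. States leading to simultaneous threshold crossings therefore lie in finitely many hyperplanes, and we discard them.

**Tubes.** Two states belong to the same *tube* if they produce the same counts $k_n$ and the same interleaving of spikes for every connected pair. This is the partition by collision pre-images of Ref. [4], stopped at time $T$.

On a tube, the equations $z_{n_s}(u_s)=0$ form one fixed triangular system. Its solution expresses each $u_s$ as a linear form in the numbers $1+v_n/I$, $n\in F$. The coefficients are nonnegative, so their sum is at most $U$. Corresponding spikes of two states in one tube thus satisfy
$$
|u_s-u_s'|\le \frac UI\max_{n\in F}|v_n-v_n'|. \tag{3}
$$

**Rasters.** The *raster at resolution* $\delta$ gives the spike count of each neuron in each time bin $[j\delta,(j+1)\delta)$. Equality of rasters defines a second partition of $\Omega$.

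By (1), a neuron that receives a pulse cannot fire during the following time
$$
\Delta=\log(1+J/I)\asymp 1/K,
$$
the jump time of Ref. [4]. If a neuron and one of its inputs fire in the same bin of length at most $\Delta$, the input must therefore come second. Hence *a raster at resolution $\delta\le\Delta$ determines the tube*.

## Phase-space volume of a flux tube

Consider either partition. For a set $S$ of neurons, let $\operatorname{vol}_S(v)$ be the $|S|$-dimensional volume of the section of the cell of $v$ obtained by fixing the coordinates outside $S$. Taking all neurons gives the volume of the cell.

**Theorem.** *Fix $I_0,J_0,L,T>0$. There are $C$ and $K_0$ such that, for $K_0\le K\le N/2$ and $0<\delta\le1$, the following hold with probability at least $1-C/N$ over the graph. They hold for both partitions, with*
$$
\rho=J\ \text{ for tubes},\qquad \rho=\min\{\sqrt\delta,\sqrt K\,\delta\}\ \text{ for rasters}.
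$$

*(i) Every state in $\Omega$ has $|F|\ge N/C$.*

*(ii) Fix a set $F$ and, for each $n\in F$, an interval of length $\rho$. The states with active set $F$ and with each $v_n$, $n\in F$, in its interval belong to at most $\ell^{CN}$ cells.*

*(iii) For every state $v$ and every $S$,*
$$\operatorname{vol}_S(v)\le \rho^{|S\cap F|}\,\ell^{CN}.$$

*(iv) For all $v$ outside a fraction $e^{-N}$ of $\Omega$, and every $S$,*
$$\operatorname{vol}_S(v)\ge \rho^{|S\cap F|}\,\ell^{-CN}.$$

To this accuracy, a typical tube has the section volumes of a box. The box has side $J$ along each active neuron and side of order one along each silent neuron. The error per neuron is a power of $\log K$ and does not depend on $N$.

Covering $\Omega$ by the boxes in (ii) shows that there are at most $K^{N/2}\ell^{CN}$ tubes. By (i) and (iii), there are at least $K^{cN}$.

## Radius and width

The mean critical perturbation found in Ref. [4] is $\overline{\epsilon^*}=J/(\bar\nu\sqrt N)$, where $\bar\nu$ is the firing rate. Two typical states in one tube are much farther apart.

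**Corollary 1.** *On the event of the theorem, let $v$ be a state for which (iv) holds for tubes, and draw $v'$ uniformly from its tube. With probability at least $1-e^{-N}$, for every real $r$, at least half of the active neurons satisfy*
$$|v_n'-v_n-r|>J\ell^{-C}.$$

*Proof.* Put $\kappa=\ell^{-D}$. If the assertion fails with exponent $D$, then $|v'_n-v_n-r|\le2\kappa J$ on some $G\subset F$ with $|G|\ge|F|/2$, for some $r$ in a grid of at most $C/(\kappa J)$ points. By Fubini's theorem and (iii), applied to the complement of $G$, these states occupy volume at most $(4\kappa)^{|G|}J^{|F|}\ell^{CN}$. Sum over $G$ and $r$, and divide by the bound in (iv). Since $|G|\ge cN$, the result is below $e^{-N}$ for a large constant $D$. ∎

Even after removing a common voltage shift and ignoring silent neurons, the Euclidean distance is thus at least $\sqrt N J\ell^{-C}$. This exceeds $\overline{\epsilon^*}$ by a factor $N\ell^{-C}$.

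A cube of side $J$ shows why the two scales are compatible. A step $\epsilon$ from a uniform point in a unit direction $\xi$ stays inside with probability $\prod_n(1-\epsilon|\xi_n|/J)_+$. For an isotropic direction this is approximately $\exp(-\epsilon\sqrt{2N/\pi}/J)$. So the cube also has an exponentially distributed exit distance of order $J/\sqrt N$, because a typical point is close to one of its many faces.

## Information in the partition

**Corollary 2.** *On the event of the theorem, draw $v$ uniformly from $\Omega$ and let $\bar a$ be the mean of $|F|$. The Shannon entropies of the two partitions are, up to an additive error $CN\log\log K$,*
$$
\mathcal H_{\rm tube}=\frac{\bar a}{2}\log K,\qquad
\mathcal H_\delta=\begin{cases}\dfrac{\bar a}{2}\log\dfrac1\delta,& 1/K\le\delta\le1,\\[2mm]
\dfrac{\bar a}{2}\log K+\bar a\log\dfrac1{K\delta},&\delta\le 1/K.\end{cases}
$$

*Proof.* Part (iii) gives the lower bound $\bar a\log(1/\rho)-CN\log\ell$. For the upper bound, $F$ has entropy at most $N\log2$, and by (ii) at most $\rho^{-|F|}\ell^{CN}$ cells have active set $F$. ∎

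Freely placed spikes would carry about $\log(1/\delta)$ each [12]. Here only the number of active neurons enters at leading order, and above the collision scale each counts as half a degree of freedom. The flux tube partition sits at the scale where the slope changes.

A heuristic explains the factor $\frac12$. A neuron first fires when its integrated input reaches a record level selected by its initial voltage, and the record times of Brownian motion have dimension $\frac12$. Given the past raster, later spikes add little, provided that neurons near threshold soon fire.

The difficulty is to prove this last property when the same synapses are used repeatedly and all spike times depend on them. We fix a possible spike history, show that the property is very likely for a random row of $A$, and then take a union bound over histories.

## Discussion

We have shown that, over a fixed time, spike order resolves each active neuron's initial voltage to about one synaptic pulse, in the sense of volume. This gives the leading term of the transient information suggested in Ref. [4]. It also shows that a vanishing tube radius does not imply a vanishing extent per neuron.

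The result has four limits.

- The constants depend on $T$. The upper bound on volume passes to the smaller cells defined by spike order for all time, but we have not proved the lower bound for those cells.
- We do not prove that distinct cells diverge. An asymptotic basin may contain several spike-order cells.
- Part (iv) concerns uniformly drawn states, whereas Refs. [3,4] perturb equilibrated ones. Parts (i)–(iii) hold throughout $\Omega$.
- The logarithmic factors are not optimized, so the theorem identifies exponents and gives no numerical prediction at moderate $K$.

## References

1. Jin, D. Fast convergence of spike sequences to periodic patterns in recurrent networks. *Phys. Rev. Lett.* **89**, 208102, 2002.
2. Jahnke, S., Memmesheimer, R.-M., and Timme, M. Stable irregular dynamics in complex neural networks. *Phys. Rev. Lett.* **100**, 048102, 2008.
3. Monteforte, M. and Wolf, F. Dynamic flux tubes form reservoirs of stability in neuronal circuits. *Phys. Rev. X* **2**, 041007, 2012.
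4. Puelma Touzel, M. and Wolf, F. Statistical mechanics of phase space partitioning in large-scale spiking neuron circuits. arXiv:1703.05205.
5. Engelken, R., Monteforte, M., and Wolf, F. Sparse chaos in cortical circuits. arXiv:2412.21188.
6. Keup, C., Kühn, T., Dahmen, D., and Helias, M. Transient chaotic dimensionality expansion by recurrent networks. arXiv:2002.11006.
7. A finite-size ergodic theory of stable chaos for quantifying information processing in balanced state networks of spiking neurons. APS March Meeting 2015, abstract J33.2.
8. Lajoie, G., Thivierge, J.-P., and Shea-Brown, E. Structured chaos shapes spike-response noise entropy in balanced neural networks. arXiv:1311.7128.
9. Dold, D. and Petersen, P. Causal pieces: analysing and improving spiking neural networks piece by piece. arXiv:2504.14015.
10. Singh, M., Montúfar, G., and Kutyniok, G. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227.
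11. Dold, D., Elbrächter, D., and Petersen, P. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484.
12. MacKay, D. and McCulloch, W. The limiting information capacity of a neuronal link. *Bull. Math. Biophys.* **14**, 127–135, 1952.
13. Feige, U. and Ofek, E. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms* **27**, 251–275, 2005.
14. Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Math.* **41**, 167–172, 1982.
15. Dilworth, R. A decomposition theorem for partially ordered sets. *Ann. Math.* **51**, 161–166, 1950.

## Supplementary Notes

We take $K$ sufficiently large throughout. Define
$$
B_{nm}=p-A_{nm}\ \ (n\neq m),\qquad B_{nn}=0,\qquad \psi(h)=\sqrt{h\log(e/h)}\ \ (0<h\le1).
$$
The function $\psi$ is increasing. In terms of the common drive $\mu(u)=I(u-1)-Jp\sum_nQ_n(u)$, equation (1) becomes
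$$
z_n=v_n-\mu+(1-Jp)Q_n-J(BQ)_n. \tag{4}
$$

### 1. Properties of the graph

**Lemma 1.** *With probability at least $1-C/N$, we have $\|B^{\mathsf T}\mathbf 1\|^2\le2KN$, and*
$$
x^{\mathsf T}By\le17\sqrt K\,\psi(k/N)\,\|x\|\|y\| \tag{5}
$$
*for all $1\le k\le N$ and all nonnegative $x,y$ with at most $k$ nonzero entries each.*

*Proof.* The column sums of $B$ are independent and centered, with variance at most $K$ and fourth moment at most $4K^2$. Chebyshev's inequality gives the first claim.

For the second we use lattice rounding, as in Ref. [13]. Take unit vectors and round each coordinate, independently and without bias, to an adjacent multiple of $k^{-1/2}$. This preserves the mean of $x^{\mathsf T}By$. It therefore suffices to bound the form on nonnegative lattice vectors of norm at most $2$ and support at most $k$. There are at most $\binom Nk\binom{3k}{k}\le(8eN/k)^k$ such vectors, hence at most $(eN/k)^{7k}$ pairs.

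For $\lambda\ge0$ we have $\mathbb E e^{\lambda B_{nm}}\le e^{p\lambda^2/2}$. A given pair thus exceeds $t$ with probability at most $e^{-t^2/(32p)}$. At $t=17\sqrt K\psi(k/N)$ this is at most $(eN/k)^{-9k}$. Finally, $\sum_k(eN/k)^{-2k}\le1/N$. ∎

All statements about trajectories below are made on this event.

Suppose there is no edge from one $k$-set to a disjoint $k$-set. Then (5) gives $pk\le289\log(eN/k)$, so $k<\alpha:=\lfloor289N\ell/K\rfloor+1$. This has two consequences.

* **(G1)** A set of pairwise unconnected neurons has fewer than $2\alpha$ members.
* **(G2)** A time interval of length $\Delta$ contains fewer than $2\alpha$ spikes. Indeed, these spikes come from distinct neurons, and no earlier one projects to a later one.

For a run $P$ of consecutive spikes, let $E(P)=\sum_nk_n(P)^2$, where $k_n(P)$ counts the spikes of $n$ in $P$.

**Lemma 2.** *If $|P|\le hN$ with $h\le1$, and $x_s,y_s\in[0,U]$, then*
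$$
J\sum_{s'<s\text{ in }P}B_{n_sn_{s'}}x_sy_{s'}\le C\psi(h)E(P).
$$

*Proof.* We use the dyadic splitting familiar from the Rademacher–Menshov inequality. Each pair $s'<s$ lies across exactly one pair of sibling dyadic runs $P',P''$, of length at most some $2^j<|P|$.

Collect the weights by neuron and apply (5). This sibling pair contributes at most $C\psi(2^j/N)(E(P')+E(P''))$. The runs at one scale are disjoint, so their values of $E$ sum to at most $E(P)$. The sum over scales is controlled by $\psi(2^{-g}h)\le2^{-g/2}\sqrt{1+g}\,\psi(h)$. ∎

### 2. Bounds valid on every trajectory

For an integer $1\le H\le M$, cut the spike sequence into *windows* $W_1,\dots,W_w$ of $H$ spikes, attaching the remainder to the last window. The *checkpoint* $\theta_i$ is the first spike time $u_s$, $s\in W_i$, that maximizes $\mu(u_s)$ over that window. Put $\theta_0=1$.

**Lemma 3.** *There is a constant $h_0>0$ such that every state in $\Omega$ satisfies*
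$$
cN\le M\le\sum_nk_n^2\le CN,\qquad -C\sqrt K\le\mu\le C, \tag{6}
$$
*and, whenever $h=H/N\le h_0$,*
$$
\sum_{i=1}^w\sum_{s\in W_i}z_{n_s}(\theta_{i-1})+\sum_{i=1}^w\big(E(W_i)-|W_i|\big)\le C\psi(h)N. \tag{7}
$$

*Proof.* Average (4) over $n$ and use $z_n\ge0$ and Lemma 1:
$$
\mu(u)\le L+UM/N+J_0\sqrt{2/N}\,\|Q(U)\|. \tag{8}
$$
Let $c_1=I_0(U-1)/(2J_0U)$. If $M<c_1N$, then $\mu(U)\ge\sqrt KI_0(U-1)/2$, while (2) bounds the right side of (8) by $CK^{1/4}$. Hence $M\ge c_1N$. We require $h_0\le\min(c_1,1/3)$.

For $s\in W_i$, subtract (4) at the times $u_s$ and $\theta_{i-1}$, with $n=n_s$:
$$
z_{n_s}(\theta_{i-1})+(1-Jp)\big(Q_{n_s}(u_s)-Q_{n_s}(\theta_{i-1})\big)
=\mu(u_s)-\mu(\theta_{i-1})+J\!\!\sum_{\theta_{i-1}\le u_{s'}<u_s}\!\!B_{n_sn_{s'}}u_{s'} .
$$
The increment of $Q_{n_s}$ is at least the number of earlier spikes of $n_s$ in $W_i$. Over $s\in W_i$, these numbers sum to $(E(W_i)-|W_i|)/2$.

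Let $\zeta_i$ be the mean of $z_{n_s}(\theta_{i-1})$ over $W_i$. Let $e_i=E(W_i)/|W_i|\ge1$ and $e_0=0$. Averaging the identity and applying Lemma 2 to $W_{i-1}\cup W_i$, with $W_0=\emptyset$, gives
$$
\zeta_i+\tfrac14(e_i-1)\le\mu(\theta_i)-\mu(\theta_{i-1})+C\psi(h)(e_{i-1}+e_i).
$$
The drive telescopes. With $X=\sum_{i=1}^w(e_i-1)$ and $h_0$ small enough,
$$
0\le\sum_i\zeta_i+X/8\le\mu(\theta_w)+C\psi(h)w. \tag{9}
$$

First take $H=\lfloor h_0N\rfloor$. Since $\mu(\theta_w)\le\sqrt K\,[I_0U-J_0h(w-1)]$, inequality (9) forces $w\le C$. Thus $M\le CN$, and
$$
\|Q(U)\|^2\le U^2w\sum_iE(W_i)\le CN(1+X).
$$
Now (8) and (9) give $X\le C+C\sqrt{1+X}$, so $X\le C$. Together with (8) and the definition of $\mu$, this proves (6).

For general $H$, insert $\mu\le C$ and $w\le C/h$ in (9) and multiply by $2H$. This gives (7). ∎

By Cauchy–Schwarz, $|F|\ge M^2/\sum_nk_n^2\ge cN$. This proves part (i).

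### 3. Neurons rarely linger near threshold

In Notes 3 and 4 we assume $\ell/K\le\delta\le\ell^{-12}$, so that $\rho=\sqrt\delta$ for rasters. Set
$$
\eta=\ell^2\sqrt\delta,\qquad H=\lceil\delta N\rceil,\qquad H'=\lceil\ell^6\rceil H,
$$
and choose a multiple $H''$ of $H'$ in $[N\ell^{-3},2N\ell^{-3}]$.

Cut the spike sequence into windows of $H$ spikes, *blocks* of $H'$ spikes and *epochs* of $H''$ spikes, always attaching the remainder to the last piece. These partitions are nested. There are $w\asymp1/\delta$ windows and at most $C\ell^3$ epochs.

A spike is *fresh* if it is the first of its neuron in its epoch. A block is *good* if the preceding block lies in the same epoch and has at least $H'/2$ fresh spikes.

We round spike times in two ways. The fine value $\tilde u_s$ is $u_s$ rounded down to $1+\mathbb Z/K$. The coarse value $\hat u_s$ is the value of $u$ at the start of the spike's $\delta$-bin.

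The *record* of a spike sequence lists five items for each spike: its neuron, window, bin, fine value, and *position* before, at or after the checkpoint of its window. We consider the records of all abstract spike sequences whose counts obey (2) and (6), with any choice of one checkpoint spike per window. This family does not depend on $A$. A record is a multiset of at most $CN$ labels from a set of size $CNK^3$, so there are at most $e^{CN\ell}$ records.

Let $\tilde Q(i)$ and $\hat Q(i)$ be $Q(\theta_i)$ with its summands replaced by fine and coarse values. Both are determined by the record. Put
$$
\tilde z_n(i)=-I(\tilde\theta_i-1)+\tilde Q_n(i)+J(A\tilde Q(i))_n .
$$

Take a checkpoint $i_0$ in block $b_0$. Let $\mathcal G$ consist of the good blocks $b\ge b_0+2$ of the same epoch, and define
$$
Y_b=\min_{i\text{ in block }b}\big(\tilde z_n(i)-\tilde z_n(i_0)\big).
$$
Neuron $n$ *lingers* if, for some $i_0$, we have $Y_b\ge-13\eta$ for all $b\in\mathcal G$ and $Y_b\le13\eta$ for at least $\ell^5$ of them.

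**Lemma 4.** *For a fixed record and neuron, the probability over $A$ of lingering is at most $e^{-c\ell^5}$.*

*Proof.* Fix $i_0$. Let $\mathcal F_b$ be generated by the $A_{nm}$ for which $m$ fires in this epoch no later than block $b$. Then $Y_b$ is $\mathcal F_b$-measurable.

For $b\in\mathcal G$, let $\Phi$ be the set of neurons other than $n$ with a fresh spike in block $b-1$. The entries $A_{nm}$, $m\in\Phi$, are independent of $\mathcal F_{b-2}$. Changing one of them from $1$ to $0$ lowers $Y_b$ by at least $J$. Put $q=\lfloor26\eta/J\rfloor+1$ and $\Lambda=p|\Phi|$. Then
$$
q\ge4,\qquad \Lambda\ge K\delta\ell^6/4\ge c\ell^2q^2 .
$$

Condition on the entries of row $n$ outside $\Phi$. The number $R$ of ones in $\Phi$ has a binomial law $\beta$. Deleting $q$ random elements of a uniform $r$-subset gives a uniform $(r-q)$-subset. Therefore
$$
\mathbb P(Y_b\le13\eta\mid R=r)\le\mathbb P(Y_b<-13\eta\mid R=r-q).
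$$

If $r-1\ge\Lambda(1-2/q)$, then $p\le1/2$ gives
$$
\frac{\beta(r)}{\beta(r-1)}=\frac{\Lambda-p(r-1)}{(1-p)r}\le\frac{1+2/q}{1-2/q}\le1+\frac8q .
$$
Since $q^2\le\Lambda$, it follows that $\beta(r)\le e^8\beta(r-q)$ for $r\ge\Lambda(1-1/q)$. By Chernoff's bound, smaller values of $R$ have probability at most $e^{-\Lambda/(2q^2)}$. Hence
$$
\mathbb P(Y_b\le13\eta\mid\mathcal F_{b-2})\le e^8\,\mathbb P(Y_b<-13\eta\mid\mathcal F_{b-2})+e^{-c\ell^2}.
$$

The nonnegative variable
$$1+e^{-8}\mathbf 1\{Y_b\le13\eta\}-\mathbf 1\{Y_b<-13\eta\}$$
thus has conditional mean at most $1+e^{-c\ell^2}$ given $\mathcal F_{b-2}$. There are at most $CK$ blocks, so the product of these variables over the even $b\in\mathcal G$ has mean at most $2$. The same holds for odd $b$.

Lingering from $i_0$ makes one of the two products at least $(1+e^{-8})^{\ell^5/2}$. Apply Markov's inequality and sum over $i_0$. ∎

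Call $n$ *regular* for a record if it does not linger and
$$
k_n\le\ell^6,\qquad (Ak)_n\le pM+K,\qquad \max_iJ\big|\big(B(\tilde Q(i)-\hat Q(i))\big)_n\big|\le\eta. \tag{10}
$$

**Lemma 5.** *With probability at least $1-e^{-N}$, every record has at most $2N\ell^{-2}$ irregular neurons.*

*Proof.* Fix a record. By (6), at most $CN\ell^{-12}$ neurons violate the first condition in (10).

The sum $(Ak)_n$ has mean at most $pM$, variance at most $CK$, and summands at most $C\sqrt K$. By Bernstein's inequality, the second condition fails with probability at most $e^{-c\sqrt K}$.

For the third, $|\tilde Q_m(i)-\hat Q_m(i)|\le C\delta k_m$. Each of the centered sums therefore has variance at most $C\delta^2$ and summands bounded by $C\delta$. The condition fails with probability at most $CKe^{-c\eta/\delta}\le CKe^{-c\ell^8}$.

With Lemma 4, the conditions involving $A$ fail with total probability at most $e^{-\ell^4}$. They involve only row $n$, so failures are independent across neurons. At least $N\ell^{-2}$ failures occur with probability at most $2^Ne^{-N\ell^2}$. Now sum over the $e^{CN\ell}$ records. ∎

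We work on this event as well. Since it covers all records, it covers those of actual trajectories, however they depend on $A$.

### 4. Encoding the raster

Consider an actual trajectory. Round $\mu(\theta_i)$ to a multiple $\hat\mu_i$ of $\eta$, and put
$$
\hat z_n(i)=-\hat\mu_i+(1-Jp)\hat Q_n(i)-J(B\hat Q(i))_n .
$$
Every regular neuron satisfies
$$
|z_n(\theta_i)-v_n-\tilde z_n(i)|\le\eta,\qquad |z_n(\theta_i)-v_n-\hat z_n(i)|\le4\eta. \tag{11}
$$
The first error is at most $(I+k_n+J(Ak)_n)/K\le C/\sqrt K$, by (1). By (4), the second is a sum of four errors, each at most $\eta$:

* the rounding of $\mu$;
* the neuron's own spikes, contributing at most $C\delta k_n$;
* the replacement of $Q$ by $\tilde Q$ in $JBQ$, contributing at most $J(pM+(Ak)_n)/K$;
* the replacement of $\tilde Q$ by $\hat Q$, controlled by (10).

**Ordinary spikes.** Call $s\in W_i$ *ordinary* if it is fresh, $n_s$ is regular, $i\ge2$ with $\theta_{i-1}$ in a good block, and $z_{n_s}(\theta_{i-1})\le\eta$. All but $CN/\ell$ spikes are ordinary, as we check for each condition.

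* By (7) applied to epochs, at most $C\psi(2\ell^{-3})N\le N/\ell$ spikes are not fresh.
* By Lemma 5, (6) and Cauchy–Schwarz, irregular neurons emit at most $CN/\ell$ spikes.
* At most $C\ell^3+2N/(\ell H')$ blocks are not good. The windows following the checkpoints of one block contain at most $4H'$ spikes. Together with $W_1$, this accounts for at most $CN/\ell$ spikes.
* By (7), at most $C\psi(H/N)N/\eta\le N/\ell$ spikes violate the last condition.

**Proof of (ii) in this range.** We encode the raster by answers to an adaptive list of questions, in the manner of Kleitman and Winston [14]. Let $\hat v_n$ be the midpoints of the given intervals. A regular $n\in F$ is a *candidate* at checkpoint $i$ if that checkpoint lies in a good block and $\hat v_n+\hat z_n(i)\le6\eta$.

By (11), every ordinary spike of $W_{i+1}$ comes from a candidate at $i$. Conversely, every candidate has $z_n(\theta_i)\le11\eta$.

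Let $i_0$ be the first checkpoint of an epoch at which $n$ is a candidate. Since $z_n\ge0$, equation (11) gives $\tilde z_n(i)-\tilde z_n(i_0)\ge-13\eta$ for all $i$. The same difference is at most $13\eta$ whenever $n$ is a candidate at $i$.

As $n$ does not linger, it is a candidate in at most $\ell^5+2$ blocks of the epoch. There are at most $C\ell^3$ epochs and $C\ell^6$ checkpoints per block. The number of candidate pairs $(n,i)$ is therefore at most $N\ell^{15}$.

The code has four parts.

1. Give $M$, the regular neurons, the good blocks, the numbers $\hat\mu_i$, and the first and last bin of each window. Since $w\le CK/\ell$, there are at most $CN\,2^NK^{Cw}\le e^{CN}$ possibilities.
2. Give the neuron, window, position and bin of each spike that is not ordinary. These form a multiset of at most $CN/\ell$ labels out of $CNK^2$, for which there are at most $e^{CN}$ possibilities.
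3. For each candidate pair, ordered by $i$ and then by $n$, state whether $n$ has an ordinary spike in $W_{i+1}$. Pad with zeros to length $\lceil N\ell^{15}\rceil$. The string has at most $CN$ ones, giving at most $\ell^{CN}$ possibilities.
4. Give the position and bin of each ordinary spike. If window $i$ spans $g_i$ bins, then $\sum_ig_i\le T/\delta+1+w\le Cw$. By the inequality of arithmetic and geometric means, there are at most $\prod_i(3g_i)^{2H}\le e^{CN}$ possibilities.

Part 2 supplies $W_1$. Once the labels in $W_1,\dots,W_i$ are known, we can compute $\hat Q(i)$ and hence the candidates at $i$. Parts 2–4 then supply the labels in $W_{i+1}$. The code thus determines the raster, and there are at most $\ell^{CN}$ codes. ∎

**Proof of (iii) in this range.** Fix a raster. Subdivide its cell according to part 1 of the code, the window and position of every spike, and the set of ordinary spikes. By (G2), a bin contains at most $C\ell H$ spikes, so it meets at most $C\ell$ windows, which are known from part 1. There are consequently at most $\ell^{CN}$ pieces.

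On each piece all $\hat z_n(i)$ are fixed. If $n$ has an ordinary spike, (11) confines $v_n$ to an interval of length $9\eta$. This applies to all but $CN/\ell$ active neurons. Every $S$-section of the piece therefore has volume at most
$$
(L+1)^N(9\eta)^{|S\cap F|-CN/\ell}\le\delta^{|S\cap F|/2}\ell^{CN},
$$
where we used $K^{-1/2}\le9\eta\le1$. Sum over the pieces. ∎

### 5. Tubes and the remaining resolutions

**Resolutions in $[\Delta,1]$.** Suppose two resolutions differ by a factor of at most $\ell^{12}$. Given a spike's bin at one resolution, there are at most $\ell^{12}+2$ choices at the other. Each cell thus meets at most $\ell^{CN}$ cells of the other partition. The two values of $\rho$ also differ by a factor of at most $\ell^{12}$, so (ii) and (iii) transfer between them. This extends Note 4 to every $\delta\in[\Delta,1]$.

We need Lemma 5 at only two resolutions: $\ell/K$, and the point of $[\ell/K,\ell^{-12}]$ nearest to $\delta$.

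**Tubes.** The raster at resolution $\Delta$ determines the tube, and its value of $\rho$ is of order $J$. This gives (ii) for tubes.

For (iii), put $G=S\cap F$ and $g=|G|$, and fix all coordinates outside $G$. On the tube, the first spike times $u$ of the neurons in $G$ are an affine function of $(v_n)_{n\in G}$. Order these neurons by their first spikes on one trajectory in the tube. The Jacobian is then triangular with diagonal $1/I$. The section therefore has $I^g$ times the volume of its image.

The image lies in $[1,U]^G$ and respects a fixed order on every connected pair. In the partial order so generated, antichains have fewer than $2\alpha$ elements, by (G1). Dilworth's theorem [15] states that a finite partial order can be partitioned into as many chains as its largest antichain has elements. We obtain at most $2\alpha$ chains, of lengths $g_j$, and the section has volume at most
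$$
\frac{(IU)^g}{\prod_jg_j!}\le\frac{(2\alpha IU)^g}{g!}\le\Big(\frac{C\ell}{\sqrt K}\Big)^g e^N .
$$
Integrating over the coordinates in $S\setminus F$ proves (iii) for tubes.

**Resolutions below $\Delta$.** Here $\rho\asymp\sqrt K\delta$. A raster cell lies in one tube, and the image above lies in a cube of side $U\delta$. Its $G$-sections have volume at most $(IU\delta)^g$, which gives (iii).

The states considered in (ii) meet at most $\ell^{CN}$ tubes, because $\rho\le CJ$. Within each tube, (3) confines every spike time to an interval of length $C\delta$. This allows at most $C^M$ rasters per tube, which gives (ii). ∎

### 6. Typical states

Fix $S$, $F$ and the coordinates outside $S$. By (ii), the resulting section of $\Omega$ meets at most $\rho^{-|S\cap F|}\ell^{C_1N}$ cells with active set $F$, for a constant $C_1$. The cells whose section volume is below $\rho^{|S\cap F|}\ell^{-(C_1+1)N}$ therefore occupy volume at most $\ell^{-N}$ in it.

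Integrate over the fixed coordinates and sum over the $4^N$ pairs $(S,F)$. The exceptional states form a fraction of $\Omega$ of at most
$$
\big(4\max\{1,1/L\}/\ell\big)^N\le e^{-N}.
$$
This proves (iv) and completes the proof of the theorem. ∎
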